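# Sharp Limits of Graph Cut Measures for Recursive Bipartitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The minimum, average, and normalized cuts all judge a bipartition by five numbers: the sizes of the two sides, the link weight inside each side, and the weight cut. We ask how weak a planted structure recursive bipartitioning can recover exactly if the measure may be *any* function of these numbers. We consider a fixed number K of objects with fixed proportions, as the number of features grows. Links follow either a gamma model with weak contrast or the planted partition model with logarithmic degrees. Each measure is optimized exactly, and the recursion is told when to stop. In both models, we find the sharp threshold of the best measure, which is tuned to the scene statistics and removes the largest object first. It needs at most 2 − 2/K times the signal needed to separate the two smallest objects. In the planted partition model with K ≥ 3 equal objects, no measure reaches the information-theoretic limit. In the gamma model, the factor 2 − 2/K is attained by equal objects, for which the average cut pays K/2. In that model, we also find the threshold of the normalized cut when at most three objects tie for the smallest size. It is better than that of the average cut, except for two equal objects. For K ≥ 4 equal objects, the normalized cut has no sharp threshold: its success probability converges to a step function with values strictly between zero and one.

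**Index Terms**—Perceptual organization, graph partitioning, normalized cut, exact recovery, stochastic block model.

## 1 INTRODUCTION

A common way to group image features is to join them in a weighted graph, split the graph so as to optimize a cut measure, and repeat on each part. Many measures have been proposed, among them the minimum [21], average [17], and normalized [18] cuts, conductance, and two-way modularity. All are functions of the same five numbers: two sizes, two internal weights, and one cut weight.

Soundararajan and Sarkar [20] compared the first three measures on a random scene with K objects and gamma distributed links. They closed by asking for a measure that is optimal in the sense of stochastic order. We ask instead about the limits of the whole strategy. How much contrast is needed before *some* measure separates all K objects without error? Is this more than an unrestricted algorithm needs? In what order should the objects be separated? How far from the limit are the measures in use?

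We answer these questions for fixed K and objects of linear size, in the two asymptotic models defined in Section 3. There are two sets of results.

First, in both models we determine the sharp threshold for the class of all cut measures (Theorem 1). The negative half assumes neither smoothness nor monotonicity, and it lets the measure know every model parameter. The price of recursion, relative to separating the two smallest objects in isolation, is at most 2 − 2/K (Theorem 2). In the gamma model this constant is exact, and a simple score that knows no model parameter has a price of at most 2 + ε (Theorem 3).

Second, we place the classical measures on the same scale in the gamma model. On equal objects, the average cut pays K/2, and no other normalization of the cut weight by sizes does better (Theorem 4). If at most three objects tie for the smallest size, the normalized cut follows the optimal order and is at least as good as the average cut (Theorem 5). On four or more equal objects, it obeys no zero-one law (Theorem 6).

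Section 2 reviews earlier work. Section 3 contains the statements and proofs. Section 4 evaluates the thresholds on some scenes, and Section 5 discusses their implications.

## 2 RELEVANT PRIOR WORK

The gamma model and the problem of separating K objects by recursion are taken from Soundararajan and Sarkar [20]. Their analysis compares the distributions of a measure on individual partitions, and it mildly favors the average cut. We study the actual optimizer among the exponentially many dependent partitions, and the preference is reversed.

Sharp thresholds for unrestricted exact recovery are due to Abbe et al. [1] and Mossel et al. [14] for two equal communities, and to Abbe and Sandon [2] in general. Perry and Wein [16] attain the threshold by semidefinite programming for unequal sizes, and Jog and Loh [8] treat weighted links. For two equal communities, Deng et al. [6] show that the spectral relaxations of the average and normalized cuts attain it too. Ling and Strohmer [13] give sufficient conditions for semidefinite relaxations of these cuts to be exact.

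Li et al. [12] and Lei et al. [11] give sufficient conditions for recursive spectral bipartitioning to succeed on hierarchical block models. The work closest to our question is that of Dreveton et al. [7]. They show that a bottom-up method attains the information-theoretic threshold at intermediate depths of a hierarchy, and they observe that the known sufficient conditions for top-down methods are stricter. This compares guarantees, and it does not show that a top-down method must fail. Worst-case losses of recursive bisection are known [19], but they concern the cost of the partition rather than its recovery. We know of no earlier sharp threshold for the class of all cut measures.

We borrow several ideas. Analyzing a criterion through its deterministic limit and then through local moves follows Bickel and Chen [3]. Lemma 3 uses a small decoupling set, as in [1], and nodes with ambiguous degree profiles, as in [2]. Extracting one group at a time goes back to Perona and Freeman [15] and Zhao et al. [22]. Lemma 6 is essentially Breiman's observation [4] that the Gini criterion isolates the largest class.

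## 3 THEORETICAL ANALYSES

**Definition 1.** A scene has $N$ features, divided into objects $O_1,\dots,O_K$ of sizes $p_iN$. The number $K\ge2$ and the rational proportions $p_1\ge\dots\ge p_K>0$ are fixed, and $N\to\infty$. We write $u_i=p_{i+1}+\dots+p_K$. The link weights are independent, with mean $\Omega$ inside an object and mean $\omega$ between objects. They form a symmetric matrix $W$ with zero diagonal. Put $\delta=\Omega-\omega$, and fix a signal level $\gamma>0$.

1. In the *gamma model*, the weights are gamma variables of unit scale, $\omega>0$ is fixed, and $\delta=\sqrt{8\gamma\omega\log N/N}$.
2. In the *Bernoulli model* (the planted partition model), the weights are 0 or 1, $\Omega=\gamma a\log N/N$, and $\omega=\gamma b\log N/N$, with $a>b>0$ fixed.

**Definition 2.** Let $(S,\bar S)$ be a bipartition of a set $T$ into nonempty sides. Let $\Sigma_1$, $\Sigma_2$, and $\Sigma_c$ be the total weights inside $S$, inside $\bar S$, and between them. A *cut measure* is any measurable function
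$$g(|S|,|\bar S|,\Sigma_1,\Sigma_2,\Sigma_c)\in\mathbb R\cup\{\infty\}.$$
It may depend on $N$ and on all the model parameters. The recursion splits each set at a minimizer of $g$, breaks ties uniformly at random, and stops at single objects.

A *part* is a union of at least two objects. A split of a part is *correct* if it divides no object. A measure *succeeds* if, with probability tending to one (whp), all its splits are correct. It *fails* if, whp, some split is incorrect.

A divided object is never reassembled, so our failure results hold under any stopping rule. There are finitely many parts and correct splits. Statements that hold whp for each of them therefore hold for all at once, and we never need to condition on earlier steps.

For a correct split of $T$, write $s=|S|/N$, $\bar s=|\bar S|/N$, and $t=s+\bar s$. *Stage $i$* refers to the part $O_i\cup\dots\cup O_K$, up to relabeling of equal objects.

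**Definition 3.** For $0\le p\le s$ and $0\le\lambda\le1$, define a rate function $I$ and the quantity
$$\varphi_\lambda(p,s)=\min_x\,[\lambda I(x;p,s)+(1-\lambda)I(x;0,s)]$$
as follows. In the gamma model,
$$I(x;p,s)=\frac{4(x-p)^2}{s},\qquad \varphi_\lambda(p,s)=\frac{4\lambda(1-\lambda)p^2}{s}.$$
In the Bernoulli model, put $\nu=bs$, $\mu=\nu+(a-b)p$, and $y=\nu+(a-b)x$. Then
$$I(x;p,s)=y\log\frac y\mu-y+\mu,\qquad \varphi_\lambda(p,s)=\lambda\mu+(1-\lambda)\nu-\mu^\lambda\nu^{1-\lambda},$$
with $I=\infty$ for $y<0$. In both models, set
$$D(p,s;q,\bar s)=\max_{\lambda}\,[\varphi_\lambda(p,s)+\varphi_{1-\lambda}(q,\bar s)],\tag{1}$$
$$\Gamma_i=D(p_i,p_i;p_K,u_i),\qquad \Gamma_{opt}=\min_{i<K}\Gamma_i,\qquad \Gamma_{pair}=\Gamma_{K-1}.$$

In the gamma model, these reduce to
$$\Gamma_{opt}=\min_{i<K}\Big(p_i+\frac{p_K^2}{u_i}\Big),\qquad \Gamma_{pair}=p_{K-1}+p_K.\tag{2}$$

The constant $\Gamma_{pair}$ is our benchmark. It governs the best cut measure on the two smallest objects alone. In the Bernoulli model, it is also the information-theoretic limit: exact recovery is possible in polynomial time if $\gamma\Gamma_{pair}>1$, and impossible if $\gamma\Gamma_{pair}<1$ ([2]; see [16, Theorem 3 and Proposition 6]). We make no such claim in the gamma model, where sums of weights are not sufficient statistics.

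### 3.1 Comparing Nearby Partitions: Signatures and Margins

Let $B=(W-\omega\mathbf 1\mathbf 1^T)/\delta$. Write $B=C+E$, where $C_{vw}$ is 1 if $v$ and $w$ lie in the same object and 0 otherwise. For any matrix, $B(S,S')$ denotes the sum of its entries over $S\times S'$. For a set $S$, put $\xi_j=|S\cap O_j|/N$. We use throughout that
$$C(S,S)=N^2\sum_j\xi_j^2,\qquad |E(S,S')|\le\|E\|\sqrt{|S||S'|}.\tag{3}$$
Given a correct split, the *signature* of a node $v$ is $x_v=(B(v,S),B(v,\bar S))/N$.

**Lemma 1.** *In both models, the following hold.*

1. *$\|E\|=O_P(N/\sqrt{\log N})$.*
2. *For $v\in O_j\subseteq S$, the signature obeys a large deviation principle with speed $\log N$ and rate $\gamma[I(x_1;p_j,s)+I(x_2;0,\bar s)]$. The symmetric statement holds on $\bar S$. Whp, all signatures lie in a fixed bounded set.*
3. *The number $X$ of nodes of an object with signature in a given set satisfies $\operatorname{Var}X\le2\,\mathbb EX$.*

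**Proof.** The matrix $\delta E$ is $W-\mathbb EW$ minus $\Omega$ times the identity. A matrix of independent centered entries with bounded fourth moments has expected norm $O(\sqrt N)$ [9]. Applied to each triangle of $W-\mathbb EW$, this settles the gamma model. For independent Bernoulli links with probabilities $O(\log N/N)$, we have $\|W-\mathbb EW\|=O(\sqrt{\log N})$ whp [10, Theorem 5.2]. This proves the first claim.

The two coordinates of a signature are independent. In the gamma model,
$$\frac{\log\mathbb E\,e^{\theta x_1\log N}}{\log N}\to\theta p_j+\frac{\theta^2s}{16\gamma}.$$
In the Bernoulli model, the corresponding limit for $W(v,S)/\log N$ is $\gamma\mu(e^\theta-1)$. The Gärtner–Ellis theorem [5] gives the rates. They tend to infinity with $|x|$, so a union bound gives boundedness.

Finally, $X$ is a sum of indicators, each depending on the links at one node. Expand each indicator in its orthogonal Hoeffding decomposition. A nonempty set of links occurs in at most two of these expansions. Hence $\operatorname{Var}X$ is at most twice the sum of the variances. ∎

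It is convenient to maximize a *score*, which is a decreasing transform of the measure. On a given part, we write it as a function $G_N$ of
$$z(S)=(z_0,z_1,z_2)=\big(|S|/N,\ B(S,S)/N^2,\ B(\bar S,\bar S)/N^2\big).$$
The function $G_N$ may be random through quantities that do not depend on $S$, such as $B(T,T)$.

Fix a correct split $S$, and let $z^*$ be the limit of $z(S)$. Suppose that $G_N$ converges in probability, in the $C^1$ norm near $z^*$, to a deterministic $G$. Define
$$\ell(x)=\nabla G(z^*)\cdot(1,2x_1,-2x_2)=c_0+c_1x_1-c_2x_2.$$
The *margin* of $v$ is $M_v=\ell(x_v)$ for $v\in S$, and $M_v=-\ell(x_v)$ for $v\in\bar S$.

**Lemma 2.** *For each $\eta>0$, there is an $\varepsilon>0$ such that, whp, every $R\subseteq T$ with $|R|\le\varepsilon N$ satisfies*
$$\Big|G_N(z(S\triangle R))-G_N(z(S))+\frac1N\sum_{v\in R}M_v\Big|\le\frac{\eta|R|}N.$$

**Proof.** Let $y=\mathbf 1_{S\triangle R}-\mathbf 1_S$. Then
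$$z(S\triangle R)-z(S)=\frac1N\sum_{v\in R}y_v\,(1,2x_{v,1},-2x_{v,2})+\frac{y^TBy}{N^2}(0,1,1).$$
By Lemma 1, the first term is $O(|R|/N)$, and
$$|y^TBy|\le|R|^2+\|E\||R|\le(\varepsilon+o_P(1))N|R|.$$
Apply the mean value theorem. For small $\varepsilon$, the gradient along the segment is whp as close to $\nabla G(z^*)$ as we wish. ∎

If all margins exceed a positive constant whp, the split is thus *stable*: for some $\varepsilon>0$, it whp strictly beats every other set within Hamming distance $\varepsilon N$.

In the gamma model, suppose that the margins in each object $O_j\subseteq T$ have limiting mean $\mu_j>0$. For fixed $\eta<\mu_j$ of either sign, Lemma 1 gives
$$P(M_v<\eta)=N^{-4\gamma(\mu_j-\eta)^2/(c_1^2s+c_2^2\bar s)+o(1)}.\tag{4}$$
We therefore define the *exponent* of the split as
$$e=\frac{4\gamma\min_j\mu_j^2}{c_1^2s+c_2^2\bar s}.\tag{5}$$
If $e>1$, a union bound shows that the split is stable. If $e<1$, the variance bound in Lemma 1 shows that whp some margin is below a negative constant. Moving that node improves the score, so the split is not selected.

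### 3.2 Arbitrary Cut Measures

For a correct split, let $p$ and $q$ be the proportions of the smallest objects in $S$ and $\bar S$, and put $D(S)=D(p,s;q,\bar s)$. Apart from the factor $\gamma$, the signatures in these two objects have rates
$$I_1(x)=I(x_1;p,s)+I(x_2;0,\bar s),\qquad I_2(x)=I(x_1;0,s)+I(x_2;q,\bar s).$$
The bracket in (1) is the minimum of $\lambda I_1+(1-\lambda)I_2$. It is maximized at an interior $\lambda$, and its derivative in $\lambda$ is the value of $I_1-I_2$ at the minimizer. Hence, there is a point $x^\circ$ such that
$$I_1(x^\circ)=I_2(x^\circ)=D(S),\qquad\text{and}\qquad \max(I_1,I_2)\ge D(S)\ \text{ everywhere}.\tag{6}$$

**Lemma 3.** *If $\gamma D(S)<1$, then every cut measure selects $S$ on $T$ with probability tending to zero.*

**Proof.** We find many bipartitions whose five numbers are nearly exchangeable with those of $S$.

Fix an integer $L$, and fix $\varepsilon>0$ with $\gamma D(S)<1-2\varepsilon$. Choose sets $U_1$ and $U_2$ of $\lfloor N^{1-\varepsilon}\rfloor$ nodes in a smallest object of $S$ and of $\bar S$, respectively. Let $U=U_1\cup U_2$. For $v\in U$, put
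$$Y_v=\big(W(v,S\setminus U),\,W(v,\bar S\setminus U)\big).$$
These vectors are independent of one another, of the links inside $U$, and of the links inside $T\setminus U$. Let $P_1$ and $P_2$ be their laws on $U_1$ and $U_2$. We claim that
$$\alpha:=\int\min(dP_1,dP_2)\ge N^{-\gamma D(S)-o(1)}.$$
Consider the point $(\omega|S\setminus U|,\omega|\bar S\setminus U|)+\delta Nx^\circ$.

In the gamma model, the shape parameters are of order $N$, and this point is within $O(\sqrt{N\log N})$ of both means. By Stirling's formula and (6), both densities equal $N^{-1-\gamma D(S)+o(1)}$ on the square of side $\sqrt N$ around it.

In the Bernoulli model, take the nearest lattice point. At values $O(\log N)$, the binomial probabilities involved are $1+o(1)$ times the Poisson probabilities with the same means, and so are their convolutions. Stirling's formula gives this point mass $N^{-\gamma D(S)+o(1)}$ under both laws. The claim follows in both cases.

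Generate the $Y_v$ as mixtures. Each node of $U$ is independently *marked* with probability $\alpha$. A marked node draws from $\min(P_1,P_2)/\alpha$, and an unmarked node draws from the remainder of its own law. Since $\alpha|U_1|\to\infty$, whp both $U_1$ and $U_2$ contain $L$ marked nodes. Condition on the marks, and let $F$ consist of the first $L$ marked nodes of each set.

Now give every link inside $U$ that touches $F$ the interobject distribution. This changes the laws of at most $2LN^{1-\varepsilon}$ independent links. In either model, each change has squared Hellinger distance $O(\log N/N)$. The joint law therefore changes by $o(1)$ in total variation.

Under the new law, the collection formed by the $Y_v$, the links inside $U$, and the links inside $T\setminus U$ is invariant in distribution under permutations of $F$. This collection determines the five numbers of each set $(S\setminus F)\cup Q$ with $Q\subset F$ and $|Q|=L$. The permutations act transitively on these $\binom{2L}{L}$ sets, so each is equally likely to be ranked first among them.

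One of these sets is $S$. It is thus selected with probability at most $\binom{2L}{L}^{-1}+o(1)$, and $L$ is arbitrary. ∎

It remains to find the best order of splitting. Put $h(\lambda)=\varphi_\lambda(1,1)$.

**Lemma 4.** *In both models:*

1. *$\varphi_\lambda(p,s)$ is homogeneous of degree one, nondecreasing in $p$, and nonincreasing and convex in $s$.*
2. *For $\lambda\ge1/2$, the difference $\varphi_\lambda-\varphi_{1-\lambda}$ is nonnegative and nonincreasing in $s$.*
3. *$\varphi_\lambda(p,s)\ge h(\lambda)p^2/s$.*

**Proof.** The gamma case is immediate. In the Bernoulli case, we may assume $0<\lambda<1$. We have $\varphi_\lambda=bs\,\psi(\rho)$, where
$$\rho=1+\frac{(a-b)p}{bs},\qquad\psi(\rho)=\lambda\rho+1-\lambda-\rho^\lambda.$$
The function $\psi$ is convex and increasing for $\rho\ge1$, so its perspective $\varphi_\lambda$ is convex and increasing in $p$. By the inequality of arithmetic and geometric means,
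$$-\partial_s\varphi_\lambda=b\,[(1-\lambda)\rho^\lambda+\lambda\rho^{\lambda-1}-1]\ge0,$$
with strict inequality for $p>0$. This proves the first claim.

For $\lambda\ge1/2$, the same formula gives
$$-\partial_s(\varphi_\lambda-\varphi_{1-\lambda})=2b\lambda(1-\lambda)\Big[\frac{\sinh(\lambda\log\rho)}{\lambda}-\frac{\sinh((1-\lambda)\log\rho)}{1-\lambda}\Big]\ge0.$$
The difference tends to zero as $s\to\infty$, which proves the second claim.

Finally, $\psi(1)=\psi'(1)=0$ and $\psi''$ is decreasing, so $\psi(\rho)/(\rho-1)^2$ is decreasing. Since $\rho\le a/b$, the third claim follows. ∎

**Lemma 5.** *For each $i<K$, every sequence of correct splits that separates all the objects contains a split with $D(S)\le\Gamma_i$.*

**Proof.** Take the first split that separates two of $O_i,\dots,O_K$. Deleting all other objects from its part cannot decrease $D(S)$, by Lemma 4.1. We may thus assume that $T=O_i\cup\dots\cup O_K$ and, by symmetry, that $O_K\subseteq\bar S$. Write $P=p_i$, $q=p_K$, and $w=t-P-q$. Fix $\lambda$, and let $V$ be the bracket in (1) for this split.

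If $s\le P$, then $V\le Ph(\lambda)+\varphi_{1-\lambda}(q,t-P)\le\Gamma_i$.

If $s>P$, then $V\le\varphi_\lambda(P,s)+\varphi_{1-\lambda}(q,t-s)$. This bound is convex in $s\in[P,P+w]$, and it is at most $\Gamma_i$ at $s=P$. Only $s=P+w$ remains. Define
$$\Lambda_\lambda(y)=\varphi_\lambda(y,y)-\varphi_\lambda(y,y+w)=y\,[\varphi_\lambda(1,1)-\varphi_\lambda(1,1+w/y)].$$
The last bracket is a concave function of $w/y$ that vanishes at zero, so $\Lambda_\lambda$ is nondecreasing in $y$. The bound at $s=P+w$ is therefore
$$Ph(\lambda)+qh(1-\lambda)-\Lambda_\lambda(P)\ \le\ Ph(\lambda)+qh(1-\lambda)-\Lambda_\lambda(q).$$
Compare this with
$$\Gamma_i=\max_\kappa\,[Ph(\kappa)+qh(1-\kappa)-\Lambda_{1-\kappa}(q)].$$
If $\lambda\ge1/2$, take $\kappa=\lambda$; Lemma 4.2 gives $\Lambda_\lambda(q)\ge\Lambda_{1-\lambda}(q)$. If $\lambda<1/2$, take $\kappa=1-\lambda$; Lemma 4.2 gives $(P-q)(h(1-\lambda)-h(\lambda))\ge0$. In both cases, the bound is at most $\Gamma_i$. ∎

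**Theorem 1.** *In both models, every cut measure fails if $\gamma\Gamma_{opt}<1$. If $\gamma\Gamma_{opt}>1$, there is a cut measure, depending on the model parameters, that succeeds. It removes the objects one at a time, in decreasing order of size.*

**Proof.** The first claim follows from Lemmas 3 and 5.

For the second, the measure reads the stage $i$ from $|S|+|\bar S|$. Let $I_1$ and $I_2$ be the rates for the split $S=O_i$. Their difference is affine, say $I_2-I_1=c_0+c_1x_1-c_2x_2$. In the gamma model, $c_1=8$ and $c_2=8p_K/u_i$. In the Bernoulli model,
$$c_1=(a-b)\log\frac ab,\qquad c_2=(a-b)\log\Big(1+\frac{(a-b)p_K}{bu_i}\Big).$$
In both, $c_1\ge c_2>0$, with equality only for $i=K-1$. For a small constant $\varepsilon'>0$, use the score
$$G=c_0z_0+\tfrac12(c_1z_1+c_2z_2)\quad\text{if }|z_0-p_i|\le\varepsilon',\qquad G=-\infty\quad\text{otherwise}.\tag{7}$$

Its function $\ell$ is $I_2-I_1$. On $\{\ell\le\eta\}$, we have $I_1\ge\Gamma_i-\eta$ by (6). For small $\eta>0$, a node of $O_i$ therefore has margin at most $\eta$ with probability $o(1/N)$. The same argument applies to $O_K$. A node in a larger object of $\bar S$ has a stochastically larger $x_2$, and hence a stochastically larger margin. So the split is stable, within some radius $\varepsilon N$ that does not depend on $\varepsilon'$.

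By (3), the score inside the window converges uniformly to a continuous function of $\xi$. On the slice $\sum_j\xi_j=p_i$, this function is a constant plus
$$\tfrac12(c_1-c_2)\sum_j\xi_j^2-c_2\sum_j\xi_j(p_j-\xi_j).$$
It is maximal exactly when $\xi$ describes one whole object of proportion $p_i$. By compactness, if $\varepsilon'$ is small enough, the maximizer of (7) is whp within $\varepsilon N$ of such an object. By stability, it equals that object. ∎

In the gamma model, put $\vartheta=p_K/u_i$. Among sets of size close to $p_iN$, the optimal measure maximizes
$$(2\Sigma_1-\omega|S|^2)+\vartheta\,(2\Sigma_2-\omega|\bar S|^2)-\delta N(p_i-\vartheta p_K)|S|.$$
It discounts the weight inside the side that still holds several objects. Many links on that side join different objects and contribute only noise.

**Theorem 2.** *In both models, and for all proportions,*
$$\Gamma_{opt}\le\Gamma_{pair}\le(2-2/K)\,\Gamma_{opt}.$$
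*For $K\ge3$ equal objects, the first inequality is strict in both models, and the second is an equality in the gamma model.*

**Proof.** The first inequality and the case $K=2$ hold by definition. Let $k=K-2\ge1$. Write $\Gamma_{pair}=p_{K-1}h(\lambda)+p_Kh(1-\lambda)$ with $\lambda$ optimal. Since $p_{K-1}\ge p_K$, we may assume that $\tau=h(1-\lambda)/h(\lambda)\le1$. By Lemma 4.3,
$$\frac{\Gamma_{pair}}{\Gamma_i}\le\frac{p_i+\tau p_K}{p_i+\tau p_K^2/u_i}\le\frac{p_i+p_K}{p_i+p_K^2/u_i}.$$
Put $\rho=p_K/p_i\le1$. Since $u_i\le(k+\rho)p_i$, the last ratio is at most
$$1+\frac{k\rho}{k+\rho+\rho^2}\le1+\frac k{k+2}=2-\frac2K.$$
The inequality here is equivalent to $(k-\rho)(1-\rho)\ge0$.

For equal objects, $\Gamma_1<\Gamma_{K-1}$ because $\varphi_\lambda$ is strictly decreasing in $s$ for $0<\lambda<1$. In the gamma model, (2) gives $\Gamma_{opt}=1/(K-1)$ and $\Gamma_{pair}=2/K$. ∎

**Corollary 1.** *In the Bernoulli model with $K\ge3$ equal objects and any $a>b>0$, there is an interval of signal levels on which exact recovery is possible in polynomial time, but every cut measure fails.*

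### 3.3 A Score That Needs No Scene Statistics

The rest of Section 3 concerns the gamma model. Define
$$m(\xi)=\frac{\sum_j\xi_j^2}{\sum_j\xi_j},\qquad m(0)=0.$$
This function is continuous. By (3), $z_1/z_0=m(\xi)+o_P(1)$ uniformly over all nonempty $S$, however small.

Let $\hat\omega$ be the least value of $\Sigma_c/(|S||\bar S|)$ over the bipartitions of the whole graph whose sides both have at least $N/\sqrt{\log N}$ nodes. For a constant $0<\theta<1/2$, consider the *foreground score*
$$\Sigma_{fg}=(2\Sigma_1-\hat\omega|S|^2)\Big(\frac1{|S|}-\frac\theta{|T|}\Big).$$
Apart from the single estimate $\hat\omega$, it depends only on the five numbers.

**Theorem 3.** *In the gamma model, for every fixed $K$ and all proportions, recursive maximization of $\Sigma_{fg}$ succeeds if $\gamma\Gamma_{pair}>2/(1-2\theta)^2$.*

**Proof.** We have $\Sigma_c/(|S||\bar S|)=\omega+\delta B(S,\bar S)/(|S||\bar S|)$. The term $C(S,\bar S)$ is nonnegative and vanishes on correct splits. On the allowed bipartitions, $E(S,\bar S)/(|S||\bar S|)$ is uniformly $O_P((\log N)^{-1/4})$. Hence $\hat\omega=\omega+o_P(\delta)$.

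It follows that $\Sigma_{fg}/(\delta N)=m(\xi)(1-\theta z_0/t)+o_P(1)$, uniformly in $S$. With $y=\max_j\xi_j$, the main term is at most $y(1-\theta y/t)$, with equality only if $\xi$ has one nonzero coordinate. This bound is strictly increasing on $[0,t]$. The maximizer is thus within $o_P(N)$ of a largest object of the part.

Near such an object, the limiting score is $G=z_1/z_0-\theta z_1/t$. So $\ell(x)=2(1/s-\theta/t)x_1-1$, and the mean margins are $1-2\theta s/t$ inside the object and $1$ outside it. By (5), $e\ge\gamma s(1-2\theta)^2$. Since $s\ge p_{K-1}\ge\Gamma_{pair}/2$, the split is stable. ∎

### 3.4 Minimum and Average Cuts

The minimum cut fails for every $\gamma$. A single node can be cut off at cost $O_P(N)$, while correct splits cost order $N^2$. The average cut minimizes $\Sigma_c/(|S||\bar S|)$.

**Theorem 4.** *In the gamma model, let $\Gamma_{avg}=4p_K^2$. The average cut succeeds if $\gamma\Gamma_{avg}>1$ and fails if $\gamma\Gamma_{avg}<1$. For equal objects, $\Gamma_{pair}/\Gamma_{avg}=K/2$, and the failure extends to every measure $g(|S|,|\bar S|,\Sigma_c)$ that is strictly increasing in $\Sigma_c$.*

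**Proof.** Put $z_c=B(S,\bar S)/N^2$, so that $2z_c=B(T,T)/N^2-z_1-z_2$. The score is $-z_c/(z_0(t-z_0))$. At a correct split, $z_c\to0$, and so $\ell(x)=(x_1-x_2)/(s\bar s)$. By (5), every correct split of $T$ has exponent $4\gamma p^2/t$, where $p$ is the smallest proportion in $T$. This equals $\gamma\Gamma_{avg}$ for the whole scene and is no smaller for other parts. The failure claim follows.

Let $\gamma\Gamma_{avg}>1$. All correct splits are then stable, within some radius $\varepsilon N$, and have score $o_P(1)$. We must exclude the remaining sets.

The calculation in (4), applied to $x_1+x_2$, gives an $\eta>0$ such that whp $B(v,T)\ge\eta N$ for all $v\in T$. Therefore
$$z_c=\frac1{N^2}\sum_{v\in S}B(v,T)-z_1\ge z_0(\eta-z_0-o_P(1)).$$
So bipartitions with a side smaller than $\eta N/2$ have scores below a negative constant. For all others, $z_c=\sum_j\xi_j(p_j-\xi_j)+o_P(1)$. This exceeds a positive constant unless $S$ is within $\varepsilon N$ of a correct split. Success follows.

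Finally, let the objects be equal and $\gamma\Gamma_{avg}<1$. For any correct first split, apply Lemma 2 to $G=z_1+z_2$. By (4) and Lemma 1.3, whp each side has a node whose margin is below a negative constant. Exchanging these two nodes preserves both sizes and lowers $\Sigma_c$. ∎

### 3.5 Normalized Cut

We use the definition of Shi and Malik [18], in which an internal link counts at both ends:
$$\Sigma_{nrm}=\frac{\Sigma_c}{\Sigma_c+2\Sigma_1}+\frac{\Sigma_c}{\Sigma_c+2\Sigma_2}=2-\frac{W(S,S)}{W(S,T)}-\frac{W(\bar S,\bar S)}{W(\bar S,T)}.$$
Let $\mathbf p$ be the vector of proportions of the objects in $T$, and put $\Phi(\xi)=m(\xi)+m(\mathbf p-\xi)$.

**Lemma 6.** *If the objects of $T$ are equal, the maximizers of $\Phi$ on $0\le\xi\le\mathbf p$ are all the correct splits. Otherwise, they are the splits that isolate one largest object.*

**Proof.** As a function of one coordinate $y$, $m$ has the form $(y^2+c)/(y+c')$. This is strictly convex if another coordinate is nonzero, and linear otherwise. At least one term of $\Phi$ is of the first kind. So every maximizer is a vertex of the box.

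Let $P$ be the largest proportion. The two trivial vertices have value $m(\mathbf p)\le P$, and isolating a largest object gives more than $P$. Consider any other vertex. One side consists of a largest object and a nonempty family of total proportion $\alpha$ and $m$-value $m'$. The other side has total proportion $\beta$ and $m$-value $m''$. Moving the family across changes $\Phi$ by
$$\alpha\Big[\frac{P-m'}{P+\alpha}-\frac{m''-m'}{\beta+\alpha}\Big].$$
If $m''\le m'$, this is nonnegative, and it is zero exactly when all objects are equal. If $m''>m'$, use $m''\le\min(\beta,P)$ and the fact that $(y-m')/(y+\alpha)$ increases with $y$. The change is again nonnegative. It is zero only if $\beta=m''=P$, that is, if the other side is a single largest object. ∎

**Lemma 7.** *Let $G_N=(\omega t/\delta)(1-\Sigma_{nrm})+B(T,T)/(tN^2)$. Near each correct split, $G_N$ converges in $C^1$ to $z_1/z_0+z_2/(t-z_0)$. Uniformly over all bipartitions, $G_N=\Phi(\xi)+o_P(1)$.*

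**Proof.** With $\kappa=\delta/\omega\to0$,
$$\frac{W(S,S)}{W(S,T)}=\frac{z_0+\kappa z_1/z_0}{t+\kappa(z_1+z_c)/z_0}=\frac{z_0}t+\kappa\Big[\frac{z_1}{tz_0}-\frac{z_1+z_c}{t^2}\Big]+O(\kappa^2).$$
By Lemma 1, the ratios $z_1/z_0$ and $(z_1+z_c)/z_0$ are whp bounded over all $S$, so the error is uniform. Near a correct split, the expression is analytic in $(\kappa,z)$, so the same bound holds for its derivatives in $z$. Add the corresponding expansion for $\bar S$ and use (3). ∎

Let $m_i=\sum_{j>i}p_j^2/u_i$, and define
$$\Gamma_{nrm}=\min_{i<K}\frac{p_i\,(u_i-m_i+2p_K)^2}{u_i\,(p_i+u_i)}.\tag{8}$$

**Theorem 5.** *In the gamma model, suppose that at most three objects have the smallest size. The normalized cut succeeds if $\gamma\Gamma_{nrm}>1$ and fails if $\gamma\Gamma_{nrm}<1$. Moreover, $\Gamma_{nrm}\ge\Gamma_{avg}$, with equality only for two equal objects.*

**Proof.** By Lemmas 6 and 7, the optimizer at stage $i$ is within $o_P(N)$ of a split that isolates a largest object. This remains true when the remaining objects are all equal, since there are then at most three. For the split $S=O_i$,
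$$\ell(x)=\frac{2x_1-p_i}{p_i}-\frac{2x_2-m_i}{u_i}.$$
The mean margin is $1+m_i/u_i$ in $O_i$, and $1+(2p_j-m_i)/u_i$ in $O_j$ for $j>i$. Since $p_K\le m_i\le u_i$, the smallest is the one for $O_K$, and it is positive. The denominator in (5) is $4/p_i+4/u_i$. The exponent is therefore $\gamma$ times the $i$th term of (8).

If all these exponents exceed one, each stage is correct whp. If one is less than one, then whp either an earlier split is incorrect, or the recursion reaches that stage and errs there.

For the comparison, we show that $p_i(u_i-m_i+2p_K)^2\ge4p_K^2u_i$. Note that $m_i\le\min(u_i,p_i)$. If $u_i\le p_i$, the claim is immediate, with equality only if $m_i=u_i=p_i$. If $u_i>p_i$, the left side exceeds
$$4p_K^2p_i+4p_Kp_i(u_i-p_i)\ge4p_K^2u_i.$$
So the $i$th term of (8) is at least $4p_K^2/(p_i+u_i)\ge4p_K^2$. Equality throughout requires $i=1$ and two equal objects. ∎

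### 3.6 Normalized Cut on Equal Objects

For equal objects, all correct splits tie in the limit, and fluctuations decide among them.

**Definition 4.** Let $Z$ be a symmetric $K\times K$ matrix of otherwise independent centered Gaussian entries, with variance 2 on the diagonal and 1 elsewhere. The *Gaussian tree* is obtained by recursively splitting $\{1,\dots,K\}$ into the nonempty sets $A,A'$ that maximize
$$Z(A,A)/|A|+Z(A',A')/|A'|.\tag{9}$$
Let $H(\alpha,\beta)=2\alpha\beta/(\alpha+\beta)$, and let $H^*$ be the largest value of $H(|A|,|A'|)$ in this tree. Its largest possible value is $H_K=2\lfloor K^2/4\rfloor/K$.

Different splits give different linear forms in (9), so ties have probability zero.

**Theorem 6.** *Consider the gamma model with $K$ equal objects, and let $r=\gamma\Gamma_{pair}$. For all but finitely many $r$, the probability that the normalized cut makes only correct splits converges to*
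$$\Psi_K(r)=\begin{cases}0,&r<H_K/2,\\ P(H^*<r),&r>H_K/2.\end{cases}$$
*For $K\ge4$, we have $0<\Psi_K(r)<1$ on the nonempty interval $\max(2-2/K,\,H_K/2)<r<H_K$.*

**Proof.** We exclude $r=H_K/2$ and the values $H(\alpha,\beta)$ with $\alpha+\beta\le K$. Let $p=1/K$.

*Exponents.* For a correct split with $\alpha$ and $\beta$ objects on its sides,
$$\ell(x)=\frac{2x_1-p}s-\frac{2x_2-p}{\bar s}.$$
Every mean margin is $p/s+p/\bar s$. By (5), $e=r/H(\alpha,\beta)$.

*Differences between correct splits.* Let $\hat W=W-\mathbb EW$ and $d=W(T,T)/|T|$, which is of order $N$. For a correct split, write $W(S,T)/|S|=d+\zeta_1$ and $W(\bar S,T)/|\bar S|=d+\zeta_2$. All nodes have the same expected degree in $T$, so $\zeta_1,\zeta_2=O_P(1)$. Also, $|S|\zeta_1+|\bar S|\zeta_2=0$. We have
$$d\,\frac{W(S,S)}{W(S,T)}=\Big(\omega|S|+\delta pN-\Omega+\frac{\hat W(S,S)}{|S|}\Big)\Big(1-\frac{\zeta_1}d+O_P(N^{-2})\Big).$$
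Add the same expression for $\bar S$. The terms $\omega|S|\zeta_1/d$ and $\omega|\bar S|\zeta_2/d$ cancel, leaving
$$d\,(2-\Sigma_{nrm})=\omega|T|+2(\delta pN-\Omega)+\frac{\hat W(S,S)}{|S|}+\frac{\hat W(\bar S,\bar S)}{|\bar S|}+O_P(\delta).$$
By the central limit theorem, the matrix with entries $\hat W(O_i,O_j)/(pN\sqrt\omega)$ converges in law to $Z$. Jointly over all parts, the ranking of the correct splits thus converges in law to the ranking by (9). On the scale of $G_N$, the differences between distinct unordered correct splits have exact order $(N\log N)^{-1/2}$ in probability.

*The case $r<H_K/2$.* A most balanced first split $S$ has $0<e<1/2$. Let $R=\{v:M_v<-2\eta\}$, with $\eta>0$ small. By (4) and Lemma 1.3, whp $R$ has $o(N)$ nodes, but at least $N^{1/2+c}$ for some $c>0$. By Lemma 2, moving $R$ raises the score by at least $\eta N^{-1/2+c}$. This exceeds all differences between correct splits. The incorrect set $S\triangle R$ therefore beats every correct split.

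*The case $r>H_K/2$.* Every correct split of every part now has $e>1/2$. Take $\eta>0$ small. By Lemma 2 and the boundedness of the margins, no set within $\varepsilon N$ of a correct split improves on it by more than
$$\frac1N\sum_v(\eta-M_v)_+=O\Big(\frac{\#\{v:M_v<\eta\}}N\Big).$$
By (4) and Markov's inequality, this is $O_P(N^{-1/2-c})$ for some $c>0$. Such gains are too small to change the ranking. By Lemmas 6 and 7, the global optimizer is whp within $\varepsilon N$ of some correct split, and hence of the best one. Whp, it equals that split if $e>1$ and is incorrect if $e<1$. The limiting probability of making only correct splits is therefore $P(H^*<r)$.

*Intermediate values.* Every binary tree has positive probability of being the Gaussian tree. To see this, consider the matrix $\sum_A L^{-\operatorname{depth}(A)}\mathbf 1_A\mathbf 1_A^T$, summed over the nodes of the given tree, with $L$ large. At any node, the terms of that node and its ancestors shift all the scores (9) equally. The terms of its two children dominate the rest, and Lemma 6 for two objects shows that they strictly favor the given split. The same tree is then produced on an open set of matrices.

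The tree that removes one object at a time has $H^*=2-2/K$. A tree with a most balanced first split has $H^*=H_K$, which is larger for $K\ge4$. The last claim follows. ∎

For $K\ge8$, the interval $2-2/K<r<H_K/2$ is nonempty. On this interval, every split that removes a single object is stable, and yet the normalized cut fails. Misplacing nodes of a balanced split gains more than the fluctuations can give to any correct split.

## 4 NUMERICAL COMPARISON

Table 1 lists critical signal levels in the gamma model. The entries are evaluations of the formulas above; we report no experiments on images. A range indicates where the limiting success probability lies strictly between zero and one.

**TABLE 1. Critical Values of $\gamma$ (Smaller Is Better)**

| Proportions | Two smallest objects alone | Best measure | Normalized cut | Average cut |
|---|---|---|---|---|
| Two equal | 1 | 1 | 1 | 1 |
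| 0.8, 0.2 | 1 | 1 | 1.56 | 6.25 |
| Three equal | 1.5 | 2 | 2 | 2.25 |
| 0.4, 0.3, 0.2, 0.1 | 3.33 | 3.33 | 5.4 | 25 |
| Four equal | 2 | 3 | 3 to 4 | 4 |
| Ten equal | 5 | 9 | 12.5 to 25 | 25 |

The behavior of the normalized cut is discontinuous in the proportions. If ten distinct proportions approach 1/10, the threshold given by (8) approaches the optimal value 9. At exact equality, success whp requires $\gamma$ to reach 25.

For the Bernoulli model, take three equal objects with link probabilities $8\log N/N$ and $\log N/N$. Then
$$\gamma\Gamma_{pair}=\tfrac13(\sqrt8-1)^2\approx1.114,\qquad \gamma\Gamma_{opt}=\tfrac13\max_\lambda\,(10-8^\lambda-9^{1-\lambda}2^\lambda)\approx0.978.$$
Semidefinite programming recovers this scene exactly whp [16], while recursive bipartitioning fails with every cut measure.

## 5 CONCLUSIONS, IMPLICATIONS, AND REMARKS

In the two models studied, the loss of recursive bipartitioning has two sources. One is unavoidable. The five numbers pool a node's links to all the objects on one side, and no choice of measure undoes this. The resulting factor is at most 2 − 2/K. The other comes from the choice of measure, and it can be much larger. On equal objects in the gamma model, both the average and the normalized cut need a factor that grows linearly with K, whereas the foreground score needs about 2 at most.

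These conclusions concern exact recovery by exact optimization. They do not cover spectral relaxations, or methods that reassign nodes after the recursion, and we make no claim about the cost of optimizing any measure. We have also not treated the critical values themselves or a growing number of objects. For the normalized cut, scenes with four or more smallest objects together with larger ones remain untreated.

The measure in Theorem 1 is tuned to the scene. We do not know whether a single cut measure, independent of the model parameters, attains $\Gamma_{opt}$ on every scene.

## REFERENCES

[1] E. Abbe, A.S. Bandeira, and G. Hall, "Exact Recovery in the Stochastic Block Model," *IEEE Trans. Information Theory*, vol. 62, no. 1, pp. 471-487, 2016.

[2] E. Abbe and C. Sandon, "Community Detection in General Stochastic Block Models: Fundamental Limits and Efficient Algorithms for Recovery," *Proc. Symp. Foundations of Computer Science*, 2015.

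[3] P.J. Bickel and A. Chen, "A Nonparametric View of Network Models and Newman–Girvan and Other Modularities," *Proc. Nat'l Academy of Sciences*, vol. 106, no. 50, 2009.

[4] L. Breiman, "Technical Note: Some Properties of Splitting Criteria," *Machine Learning*, vol. 24, pp. 41-47, 1996.

[5] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, second ed. Springer, 1998.

[6] S. Deng, S. Ling, and T. Strohmer, "Strong Consistency, Graph Laplacians, and the Stochastic Block Model," *J. Machine Learning Research*, vol. 22, 2021.

[7] M. Dreveton, D. Kuroda, M. Grossglauser, and P. Thiran, "When Does Bottom-Up Beat Top-Down in Hierarchical Community Detection?" arXiv:2306.00833.

[8] V. Jog and P.-L. Loh, "Information-Theoretic Bounds for Exact Recovery in Weighted Stochastic Block Models Using the Renyi Divergence," arXiv:1509.06418.

[9] R. Latała, "Some Estimates of Norms of Random Matrices," *Proc. Am. Math. Soc.*, vol. 133, no. 5, pp. 1273-1282, 2005.

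[10] J. Lei and A. Rinaldo, "Consistency of Spectral Clustering in Stochastic Block Models," *Annals of Statistics*, vol. 43, no. 1, pp. 215-237, 2015.

[11] L. Lei, X. Li, and X. Lou, "Consistency of Spectral Clustering on Hierarchical Stochastic Block Models," arXiv:2004.14531.

[12] T. Li, L. Lei, S. Bhattacharyya, K. Van den Berge, P. Sarkar, P.J. Bickel, and E. Levina, "Hierarchical Community Detection by Recursive Partitioning," *J. Am. Statistical Assoc.*, vol. 117, 2022.

[13] S. Ling and T. Strohmer, "Certifying Global Optimality of Graph Cuts via Semidefinite Relaxation: A Performance Guarantee for Spectral Clustering," arXiv:1806.11429.

[14] E. Mossel, J. Neeman, and A. Sly, "Consistency Thresholds for the Planted Bisection Model," *Proc. Symp. Theory of Computing*, 2015.

[15] P. Perona and W. Freeman, "A Factorization Approach to Grouping," *Proc. European Conf. Computer Vision*, pp. 655-670, 1998.

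[16] A. Perry and A.S. Wein, "A Semidefinite Program for Unbalanced Multisection in the Stochastic Block Model," arXiv:1507.05605.

[17] S. Sarkar and P. Soundararajan, "Supervised Learning of Large Perceptual Organization: Graph Spectral Partitioning and Learning Automata," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 22, no. 5, pp. 504-525, 2000.

[18] J. Shi and J. Malik, "Normalized Cuts and Image Segmentation," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 22, no. 8, pp. 888-905, 2000.

[19] H.D. Simon and S.-H. Teng, "How Good Is Recursive Bisection?" *SIAM J. Scientific Computing*, vol. 18, no. 5, pp. 1436-1445, 1997.

[20] P. Soundararajan and S. Sarkar, "An In-Depth Study of Graph Partitioning Measures for Perceptual Organization," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 25, no. 6, 2003.

[21] Z. Wu and R. Leahy, "An Optimal Graph Theoretic Approach to Data Clustering: Theory and Its Application to Image Segmentation," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 15, no. 11, pp. 1101-1113, 1993.

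[22] Y. Zhao, E. Levina, and J. Zhu, "Community Extraction for Social Networks," *Proc. Nat'l Academy of Sciences*, vol. 108, no. 18, 2011.
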